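\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W_2}
\newcommand{\Ptwo}{\mathcal P_2}
\newcommand{\V}{\mathcal V}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}

\title{Particle Dynamics of the Sinkhorn Gradient Flow:\\ Sharp Stability and the Gaussian Tail Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-step generators can be trained by moving particles along the Wasserstein gradient flow of the Sinkhorn divergence. Han et al.\ proved that these particle dynamics converge to a unique population flow when the initial and target laws have bounded support. We prove uniqueness and quantitative convergence for every initial law with finite second moment and every sub-Gaussian target. The tail exponent $2$ is sharp in every dimension $d\ge2$. We construct laws that integrate $e^{|x|^\alpha}$ for all $\alpha<2$, for which the flow is not unique and the particle dynamics have no deterministic limit. For a target in a ball of radius $R$ and regularization $\eps$, we show that errors are amplified by at most $e^{R^2T/\eps}$ up to time $T$. This factor is optimal, and it replaces one that was at least doubly exponential in $T$. Under an exponential moment condition on the initial law, we also reduce the error caused by $M$ target samples to order $M^{-1/2}$ in every dimension.
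\end{abstract}

\section{Introduction}

A one-step generator turns a reference sample into a data sample with a single network evaluation. The gradual transport from one law to the other therefore has to happen during training. In W-Flow, Han et al.~\cite{han} prescribe this transport as the Wasserstein gradient flow (WGF) of the Sinkhorn divergence, and they simulate it with $N$ particles, $M$ target samples and step size $\eta$. Their main theorem shows that the simulation approaches a unique population flow as $N,M\to\infty$ and $\eta\to0$.

For the Sinkhorn velocity, the hypotheses of that theorem are verified when both laws have bounded support. This excludes even a Gaussian initialization. The error bound also contains a factor of at least $\exp(2T(e^T-1)^2R^2/\eps)$, together with the Wasserstein error of the empirical target, which decays like $M^{-1/d}$ for typical targets in high dimension. This leads to the following question:
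\begin{center}
\emph{For which laws, and for how long, do the particles follow a well-defined flow?}
\end{center}

We show that the target is what needs to be controlled. A sub-Gaussian target gives uniqueness and convergence from any initial law with finite second moment. A bounded target gives the optimal growth rate $R^2/\eps$ for errors. Both facts follow because the self-transport part of the velocity never increases the mean-square distance between two configurations. For slightly heavier tails, uniqueness and convergence can both fail: sampling noise far out in the tail reaches the bulk in an arbitrarily short time.

Well-posedness of this flow for laws with unbounded support is recorded as open in \cite[Remark~3.2]{feng}; see also \cite{hardion}. Our results show that solutions always exist, that they are unique for sub-Gaussian targets, and that they are not unique in general.

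\section{Related work}

\textbf{Sinkhorn gradient flows.}
Carlier, Chizat and Laborde~\cite{ccl} proved well-posedness on compact convex domains. Han et al.~\cite[Theorems~3.1 and~B.4]{han} treat compactly supported laws in $\R^d$ and their particle approximation. Hardion and Lacombe~\cite{hardion} treat Gaussian initial and target laws, with uniqueness in a class of smooth strongly log-concave measures. On the Gaussian family they obtain a semiconvexity constant that depends only on the target and $\eps$, which is the closest precedent for our rate $R^2/\eps$. Feng~\cite{feng} bounds the long-time distance to the target for compactly supported laws. Related finite-sample questions for drifting models are studied in \cite{he,bala}.

\textbf{Stability of entropic maps.}
We compare two couplings through their symmetrized relative entropy, as Divol, Niles-Weed and Pooladian~\cite{divol} do when the target varies. Parametric rates for entropic maps between bounded laws are known \cite{rigollet,ccl}, and our sampling estimate adapts the strong concavity argument of Rigollet and Stromme~\cite{rigollet}. Positive definiteness of the Gibbs kernel underlies the theory of the Sinkhorn divergence~\cite{feydy}. For compactly supported laws, positivity of the self-transport operator and a second-moment bound on its displacement appear in \cite[Proposition~5.2]{feng}.

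\textbf{Dissipative evolutions.}
Lifting a flow of measures to a Hilbert space of random variables is a standard device; see Cavagnari, Savar\'e and Sodini~\cite{css} for the dissipative case. Our uniqueness proof uses Osgood's classical argument. Our time-step estimate is an explicit-scheme version of an argument of Nochetto, Savar\'e and Verdi~\cite{nsv}.

\textbf{Non-uniqueness through cascades.}
Cascades that pass through infinitely many scales in finite time produce non-uniqueness for the Navier--Stokes equations~\cite{cdp} and random limits in discrete multiscale models~\cite{mr}. Our counterexample borrows this general idea. Its scales are atoms in the tail of the target, and they interact through the marginal constraints.

\section{Method}

\subsection{The Sinkhorn velocity}

\textbf{Barycentric projections.}
Fix $\eps>0$ and write $\Ptwo=\Ptwo(\R^d)$. For $q,p\in\Ptwo$, let $\pi_{q,p}$ minimize
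$\int\frac12|x-y|^2\,d\pi+\eps\KL(\pi\|q\otimes p)$
over couplings of $q$ and $p$. For $q$-almost every $x$, set
\[
T_{q,p}(x)=\int y\,\pi_{q,p}(dy\mid x),\qquad V_{q,p}(x)=T_{q,p}(x)-T_{q,q}(x).
\]
The WGF of the Sinkhorn divergence with target $p$ is
\begin{equation}\label{eq:pde}
\partial_tq_t+\nabla\cdot(q_tV_{q_t,p})=0 .
\end{equation}
A \emph{weak solution} is a curve $q\in C([0,T];\Ptwo)$ such that
$\int\chi\,d(q_t-q_0)=\int_0^t\int\nabla\chi\cdot V_{q_s,p}\,dq_s\,ds$
for all $t\le T$ and $\chi\in C_c^1(\R^d)$.

\textbf{Monotonicity of self-transport.}
For a random vector $X$ with law $q$, write
\[
A_p(X)=T_{q,p}(X),\qquad B(X)=T_{q,q}(X),\qquad \V_p=A_p-B .
\]
The law of a solution of $\dot X=\V_p(X)$ solves \eqref{eq:pde}. Our starting point is the inequality
\[
\E\big[(B(X)-B(X'))\cdot(X-X')\big]\ge0 ,
\]
which holds for every joint law of square-integrable $X$ and $X'$. As a result, only $A_p$ can separate two solutions, and its modulus of continuity is governed by the tails of $p$.

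\subsection{Interacting particle dynamics}

Let $x_1^{(0)},\dots,x_N^{(0)}\sim q_0$ and $y_1,\dots,y_M\sim p$ be independent, and let $\wh p^M$ be the empirical measure of the $y_j$. The scheme analyzed in \cite{han} is
\begin{equation}\label{eq:scheme}
x_i^{(k+1)}=x_i^{(k)}+\eta\,V_{\wh q_k^N,\wh p^M}(x_i^{(k)}),\qquad
\wh q_k^N=\frac1N\sum_{i=1}^N\delta_{x_i^{(k)}} .
\end{equation}
Interpolate each particle linearly between the times $t_k=k\eta$, and denote the resulting empirical measure by $\wh q_t^{N,M,\eta}$.

\begin{Theorem}[Informal]\label{thm:informal}
For every $q_0\in\Ptwo$ and every sub-Gaussian $p$, equation \eqref{eq:pde} has a unique weak solution, and
\[
\sup_{t\le T}\W(\wh q_t^{N,M,\eta},q_t)\to0\qquad\text{almost surely as }N,M\to\infty,\ \eta\to0 .
\]
If $p$ is supported in $\{|y|\le R\}$ and $q_0$ is sub-Gaussian, then, with $C$ independent of $T$,
\[
\E\sup_{t\le T}\W(\wh q_t^{N,M,\eta},q_t)\le e^{R^2T/\eps}\Big[\E\,\W(\wh q_0^N,q_0)+C\big(M^{-1/2}+\eta\big)\Big].
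\]
\end{Theorem}

The complete statement is Theorem~\ref{thm:main}. It gives a rate for sub-Gaussian targets as well, and it gives existence for all $q_0,p\in\Ptwo$.

\section{Examples}

\textbf{Bounded targets.}
The first term in the bound above is already present at time zero. Proposition~\ref{prop:sharp} shows that the orders $M^{-1/2}$ and $\eta$ and the rate $R^2/\eps$ are also optimal. In particular, the worst-case time for which $M$ target samples suffice is $(1+o(1))\frac{\eps}{2R^2}\log M$.

\textbf{Heavier tails.}
A particle balanced between two target atoms at distance $b$ is unstable at a rate of order $b^2$. A push from a mass $\mu$ therefore dislodges it in time about $b^{-2}\log(1/\mu)$. When the tails are heavier than Gaussian, these times can be summable along a sequence of atoms that goes to infinity.

\begin{Theorem}[Informal]\label{thm:informal2}
In every dimension $d\ge2$ there are laws $q_0,p$ that integrate $e^{|x|^\alpha}$ for all $\alpha<2$, such that \eqref{eq:pde} has more than one weak solution and the scheme \eqref{eq:scheme} has no deterministic limit.
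\end{Theorem}

The complete statement is Theorem~\ref{thm:counter}.

\section{Conclusion}

The particle dynamics behind W-Flow are consistent for every square-integrable initialization and every sub-Gaussian target, and the tail exponent cannot be lowered when $d\ge2$. For bounded targets, errors grow at worst at the exact rate $R^2/\eps$. A natural next question is whether an initial density restores uniqueness for heavier tails.

\begin{thebibliography}{99}
\bibitem{ags} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.
\bibitem{bala} K.~Balasubramanian. Finite-particle convergence rates for conservative and non-conservative drifting models. arXiv:2605.22795.
\bibitem{ccl} G.~Carlier, L.~Chizat and M.~Laborde. Displacement smoothness of entropic optimal transport. arXiv:2210.00225.
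\bibitem{css} G.~Cavagnari, G.~Savar\'e and G.~E.~Sodini. A Lagrangian approach to totally dissipative evolutions in Wasserstein spaces. arXiv:2305.05211.
\bibitem{cdp} A.~Cheskidov, M.~Dai and S.~Palasek. Instantaneous Type I blow-up and non-uniqueness of smooth solutions of the Navier--Stokes equations. arXiv:2511.09556.
\bibitem{divol} V.~Divol, J.~Niles-Weed and A.-A.~Pooladian. Tight stability bounds for entropic Brenier maps. arXiv:2404.02855.
\bibitem{feng} A.~X.~Feng. Long-time error bounds for the Sinkhorn Wasserstein gradient flow. arXiv:2611.38478.
\bibitem{feydy} J.~Feydy, T.~S\'ejourn\'e, F.-X.~Vialard, S.~Amari, A.~Trouv\'e and G.~Peyr\'e. Interpolating between optimal transport and MMD using Sinkhorn divergences. \emph{AISTATS}, 2019.
\bibitem{han} J.~Han, P.~Li, Q.~Guo, R.~Xu, S.~Ermon and E.~J.~Cand\`es. One-step generative modeling via Wasserstein gradient flows. arXiv:2605.11755.
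\bibitem{hardion} M.~Hardion and T.~Lacombe. The Wasserstein gradient flow of the Sinkhorn divergence between Gaussian distributions. arXiv:2602.10726.
\bibitem{he} P.~He, O.~Khangaonkar, H.~Pirsiavash, Y.~Bai and S.~Kolouri. Sinkhorn-drifting generative models. arXiv:2603.12366.
\bibitem{mr} A.~A.~Mailybaev and A.~Raibekas. Spontaneous stochasticity and renormalization group in discrete multi-scale dynamics. arXiv:2207.06158.
\bibitem{nsv} R.~H.~Nochetto, G.~Savar\'e and C.~Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. \emph{Comm.\ Pure Appl.\ Math.}, 53:525--589, 2000.
\bibitem{nutz} M.~Nutz. \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University, 2022.
\bibitem{rigollet} P.~Rigollet and A.~J.~Stromme. On the sample complexity of entropic optimal transport. arXiv:2206.13472.
\end{thebibliography}

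\appendix
\section{Proofs}

We write $|\cdot|$ for the Euclidean norm. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega;\R^d)$, where $(\Omega,P)$ is an arbitrary probability space. Set
\[
m_2(p)=\Big(\int|y|^2dp\Big)^{1/2},\qquad
\tau_p(r)=\Big(\int_{|y|>r}|y|^2dp\Big)^{1/2},\qquad Z(X)=X-B(X).
\]
The function $\ell(h)=h\max\{1,\log(1/h)\}$, with $\ell(0)=0$, is increasing and satisfies $\ell(h)^2\le h+h^2$.

\subsection{Complete statement and the proof of Theorem~\ref{thm:informal}}

The proof uses the following estimates, which are verified in Appendix~\ref{app:verify}.

\begin{Proposition}[Estimates for the Sinkhorn velocity]\label{prop:est}
Let $X,X'\in L^2$, $p,p'\in\Ptwo$, $W=\W(p,p')$ and $r>0$.
\begin{enumerate}
\item[(i)] $\|A_p(X)-A_p(X')\|\le (r^2/\eps)\|X-X'\|+4\tau_p(r)$.
\item[(ii)] $\|A_p(X)-A_{p'}(X)\|\le W+r\sqrt{2\|X\|W/\eps}+2\tau_p(r)$. If $\tau_p(R)=0$ and $|X|\le R'$, the left side is at most $(1+RR'/\eps)W$.
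\item[(iii)] $\E\,e^{|Z(X)|^2/4\eps}\le2^{d/2}$. In particular, $\|Z(X)\|^2\le2d\eps$.
\item[(iv)] There is $G:L^2\to\R$ such that $G(X')\ge G(X)+\langle B(X),X'-X\rangle$ for all $X,X'$. In particular, $G$ is convex and $B$ is monotone.
\item[(v)] $\|B(X)-B(X')\|\le C_{d,\eps}\,\ell(\|X-X'\|)$.
\item[(vi)] If $\tau_p(R)=0$ and $q\in\Ptwo$ is deterministic, then
\[
\E\|T_{q,\wh p^M}-T_{q,p}\|_{L^2(q)}\le\frac{4R}{\sqrt M}\int e^{4R|x|/\eps}\,dq .
\]
\end{enumerate}
\end{Proposition}

\begin{Theorem}\label{thm:main}
Let $q_0,p\in\Ptwo$, $T>0$ and $0<\eta\le1$. Below, $C$ depends only on $q_0,p,d,\eps$ and on $\sigma$ or $R$. It does not depend on $T$.
\begin{enumerate}
\item[(a)] Suppose $\int e^{|y|^2/\sigma^2}dp<\infty$, and put $\kappa=4\sigma^2/\eps$. Then \eqref{eq:pde} has a unique weak solution starting from $q_0$. Whenever $\delta:=\W(\wh q_0^N,q_0)+\W(\wh p^M,p)+\eta\le1$,
\[
\sup_{t\le T}\W(\wh q_t^{N,M,\eta},q_t)\le C\,\delta^{\,e^{-\kappa T}/3}.
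\]
Consequently, the left side tends to zero almost surely as $N,M\to\infty$ and $\eta\to0$.
\item[(b)] Suppose $p$ is supported in $\{|y|\le R\}$, and put $\lambda=R^2/\eps>0$. For any initial particles and any target points in this ball,
\[
\sup_{t\le T}\W(\wh q_t^{N,M,\eta},q_t)\le e^{\lambda T}\Big[\W(\wh q_0^N,q_0)+\mathcal E_M+C\big(1+m_2(\wh q_0^N)\big)\eta\Big],
\]
where $\mathcal E_M=\int_0^\infty e^{-\lambda s}\|T_{q_s,\wh p^M}-T_{q_s,p}\|_{L^2(q_s)}\,ds$. This quantity satisfies
\begin{align*}
\mathcal E_M&\le C\,\W(\wh p^M,p)^{1/2}&&\text{for every }q_0\in\Ptwo,\\
\E\,\mathcal E_M&\le CM^{-1/2}&&\text{for i.i.d.\ samples, if }\textstyle\int e^{4R|x|/\eps}dq_0<\infty,\\
\mathcal E_M&\le C\,\W(\wh p^M,p)&&\text{if $q_0$ has bounded support.}
\end{align*}
\item[(c)] A weak solution exists for all $q_0,p\in\Ptwo$. More precisely, let $q_0^n\to q_0$ and $p^n\to p$ in $\W$, where each $p^n$ has bounded support. Then a subsequence of the corresponding solutions converges in $C([0,T];\Ptwo)$ to a weak solution for $(q_0,p)$.
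\end{enumerate}
\end{Theorem}

\begin{proof}
Roman numerals refer to Proposition~\ref{prop:est}.

\textbf{Step 1: bounds uniform in time.}
A solution of $\dot X=\V_p(X)$ satisfies
\begin{equation}\label{eq:duhamel}
X_t=e^{-t}X_0+\int_0^te^{-(t-s)}\big(A_p(X_s)+Z(X_s)\big)\,ds .
\end{equation}
Likewise, an Euler step sends $X$ to $(1-\eta)X+\eta(A_p(X)+Z(X))$. Jensen's inequality gives $\|A_p(X)\|\le m_2(p)$ and $\|B(X)\|\le\|X\|$. By (iii), solutions and Euler polygons therefore have norm at most
\begin{equation}\label{eq:K}
K=\|X_0\|+m_2(p)+\sqrt{2d\eps}
\end{equation}
and speed at most $2K$ at all times.

\textbf{Step 2: comparison for sub-Gaussian targets.}
For $|y|>r$ we have $|y|^2\le\sigma^2e^{|y|^2/\sigma^2}e^{-r^2/2\sigma^2}$. Hence
\begin{equation}\label{eq:tail}
\tau_p(2\sigma\sqrt s)\le\sigma e^{-s}\Big(\int e^{|y|^2/\sigma^2}dp\Big)^{1/2}.
\end{equation}
Put $h=\|X-X'\|$ and take $r=2\sigma\sqrt s$ in (i), with $s=\max\{1,\log(1/h)\}$. This gives
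\begin{equation}\label{eq:loglip}
\|A_p(X)-A_p(X')\|\le\kappa\ell(h)+Ch .
\end{equation}
Together with (v), it shows that $\V_p$ has modulus of continuity $C\ell$.

Let $X,X'$ be Lipschitz curves in $L^2$ whose residuals $\dot X-\V_p(X)$ and $\dot X'-\V_p(X')$ have norm at most $\zeta>0$. Suppose that $\zeta$, $\|X_t\|$ and $\|X_t'\|$ are bounded by a fixed constant. Set $E(t)=\|X_t-X'_t\|+\zeta$. By \eqref{eq:loglip} and the monotonicity of $B$, for almost every $t$,
\[
\dot E\le\kappa\ell(E)+CE\le\kappa E\log(K'/E).
\]
The last inequality holds for a large constant $K'\ge1$, because $E$ is bounded. Thus $e^{\kappa t}\log(K'/E(t))$ is nondecreasing, and
\begin{equation}\label{eq:compare}
\|X_t-X'_t\|\le K'\big(\|X_0-X'_0\|+\zeta\big)^{e^{-\kappa t}} .
\end{equation}

\textbf{Step 3: proof of (a).}
Fix $X_0\sim q_0$. The Euler polygons for $\V_p$ have residual at most $C\ell(2K\eta)$. By \eqref{eq:compare}, they are uniformly Cauchy on $[0,T]$ as $\eta\to0$. Their limit solves $\dot X=\V_p(X)$, so its law is a weak solution.

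Next, (i), (ii) and (v) show that $(X,p)\mapsto\V_p(X)$ is continuous on all of $L^2\times\Ptwo$, since $\tau_p(r)\to0$ as $r\to\infty$. Using optimal couplings, it follows that
\begin{equation}\label{eq:flux}
\text{the vector measure }qV_{q,p}\text{ depends weakly continuously on }(q,p)\in\Ptwo\times\Ptwo .
\end{equation}
In particular, along any weak solution the velocity has a jointly Borel version. Its norm in $L^2(q_t)$ is at most $m_2(q_t)+m_2(p)$.

We now use the superposition principle \cite[Theorem~8.2.1]{ags}. It states that a weakly continuous probability solution of a continuity equation with $\int_0^T\int|v_t|^2dq_t\,dt<\infty$ is the family of time marginals of a random absolutely continuous integral curve of $v$. Apply it to two weak solutions from $q_0$, and glue the two random curves along their starting points. This produces two solutions of $\dot X=\V_p(X)$ in one space $L^2$ with the same initial value. Letting $\zeta\downarrow0$ in \eqref{eq:compare} shows that they coincide.

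For the rate, fix the samples and couple $\wh X_0\sim\wh q_0^N$ and $X_0\sim q_0$ optimally. The Euler polygon $\wh X$ for $\V_{\wh p^M}$ has law $\wh q_t^{N,M,\eta}$. By (ii) with $r=\delta^{-1/6}$, and by \eqref{eq:tail}, its residual with respect to $\V_p$ is at most $C\delta^{1/3}+C\ell(C\eta)\le C\delta^{1/3}$. Now \eqref{eq:compare} gives the bound. Almost sure convergence follows because empirical measures of a law in $\Ptwo$ converge in $\W$ almost surely.

\textbf{Step 4: the bound in (b).}
Keep $X$ and $\wh X$ as above, and let $\wt X$ solve $\dot{\wt X}=\V_{\wh p^M}(\wt X)$ with $\wt X_0=\wh X_0$. By (i) with $r=R$, the map $A:=A_{\wh p^M}$ is $\lambda$-Lipschitz. Since $B$ is monotone,
\[
\tfrac{d}{dt}\|\wt X_t-X_t\|\le\lambda\|\wt X_t-X_t\|+\|A(X_t)-A_p(X_t)\| .
\]
Therefore $\|\wt X_t-X_t\|\le e^{\lambda t}\big(\W(\wh q_0^N,q_0)+\mathcal E_M\big)$.

It remains to bound $U_t=\wh X_t-\wt X_t$. Let $K$ be the constant \eqref{eq:K} for $(\wh X_0,\wh p^M)$. Let $A_k,B_k$ be the values of $A,B$ at $\wh X_{t_k}$, and put $V_k=A_k-B_k$. For $t\in[t_k,t_{k+1}]$, apply (iv) at the base points $\wt X_t$ and $\wh X_{t_k}$ to obtain
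\[
-\langle B_k-B(\wt X_t),U_t\rangle\le G(\wh X_t)-G(\wh X_{t_k})-\langle B_k,\wh X_t-\wh X_{t_k}\rangle .
\]
The right side is convex and nonnegative in $t$, and it vanishes at $t_k$. It is thus at most its value at $t_{k+1}$. By (iv), that value is at most $\eta\beta_k$, where $\beta_k=\langle B_{k+1}-B_k,V_k\rangle\ge0$. Hence
\begin{equation}\label{eq:euler}
\tfrac12\tfrac d{dt}\|U_t\|^2\le\lambda\|U_t\|^2+2K\lambda\eta\|U_t\|+\eta\beta_k .
\end{equation}
By (v), $\|V_{k+1}-V_k\|^2\le C\ell(2K\eta)^2\le CK^2\eta$. Consequently,
\begin{align*}
\beta_k&=\langle A_{k+1}-A_k,V_k\rangle+\tfrac12\|V_{k+1}-V_k\|^2+\tfrac12\big(\|V_k\|^2-\|V_{k+1}\|^2\big)\\
&\le CK^2\eta+\tfrac12\big(\|V_k\|^2-\|V_{k+1}\|^2\big).
\end{align*}
Summation by parts gives $\sum_{k\ge0}e^{-2\lambda t_k}\beta_k\le CK^2$. Multiply \eqref{eq:euler} by $2e^{-2\lambda t}$ and integrate. For $E=\sup_{t\le T}e^{-\lambda t}\|U_t\|$, we get $E^2\le4K\eta E+CK^2\eta^2$. Thus $E\le CK\eta$, which proves the bound.

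\textbf{Step 5: the estimates on $\mathcal E_M$.}
The first follows from (ii) with $r=R$, Step~1 and $\W(\wh p^M,p)\le2R$.

For the second, let $\theta=4R/\eps$. Apply Jensen's inequality to \eqref{eq:duhamel}, and use (iii) with $\theta|z|\le|z|^2/4\eps+\theta^2\eps$. This gives, for all $t$,
\[
\E\,e^{\theta|X_t|}\le\E\,e^{\theta|X_0|}+2^{d/2}e^{\theta R+\theta^2\eps}.
\]
The claim then follows from (vi).

For the third, we bound the support of $q_t$. For $q$-almost all $x,x'$, the number $(x-x')\cdot(T_{q,q}(x)-T_{q,q}(x'))/\eps$ is the symmetrized relative entropy of the conditional laws at $x$ and $x'$; see \eqref{eq:gibbs} below. It is therefore nonnegative. Let $\bar x$ be the mean of $q=q_t$, which is also the mean of $T_{q,q}$. Averaging over $x'\sim q$ gives $(x-\bar x)\cdot(T_{q,q}(x)-\bar x)\ge-K^2$. Since $\frac d{dt}\bar x=\int y\,dp-\bar x$, almost every trajectory satisfies
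\[
\tfrac12\tfrac d{dt}|X_t-\bar x|^2\le2R|X_t-\bar x|+K^2 .
\]
If $X_0$ is bounded, this yields $|X_t|\le C(1+t)$. The second part of (ii) completes the proof of (b).

\textbf{Step 6: proof of (c).}
By (iii) and convergence in $\W$, the function $|x|^2$ is uniformly integrable under the laws $q_0^n$, $p^n$ and the laws of all $Z(X)$. By the de la Vall\'ee-Poussin criterion, there is an increasing, convex, superlinear $\Psi$ such that $\Psi(4|x|^2)$ has bounded integrals under all these laws. Jensen's inequality in \eqref{eq:duhamel} then bounds $\int\Psi(|x|^2)\,dq_t^n$ uniformly in $n$ and $t$. Thus the curves $q^n$ take values in a compact subset of $\Ptwo$. They are uniformly Lipschitz by Step~1. The Arzel\`a--Ascoli theorem gives a convergent subsequence, and \eqref{eq:flux} with dominated convergence shows that its limit is a weak solution.
\end{proof}

\subsection{Verification of the estimates for Sinkhorn}\label{app:verify}

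We use the standard description of entropic couplings for an integrable cost \cite[Section~4]{nutz}. For $q,p\in\Ptwo$, the optimizer is unique, and
\begin{equation}\label{eq:gibbs}
\rho_{q,p}(x,y):=\frac{d\pi_{q,p}}{d(q\otimes p)}(x,y)=\exp\frac{x\cdot y-\varphi(x)-\psi(y)}{\eps}
\end{equation}
with $\varphi\in L^1(q)$ and $\psi\in L^1(p)$. The potentials are unique up to opposite additive constants. When $p=q$, symmetry allows us to take $\varphi=\psi=:\varphi_q$.

\begin{proof}[Proof of Proposition~\ref{prop:est}]
Let $X\sim q$ be defined on $(\Omega,P)$ and $Y\sim p$ on $(\Omega',P')$. The measure $\pi=\rho_{q,p}(X(\omega),Y(\omega'))\,P\otimes P'$ is a coupling of $P$ and $P'$. Write $\pi_\omega$ for its conditional law given $\omega$, so that $A_p(X)(\omega)=\int Y\,d\pi_\omega$. Let $\pi'$ be built in the same way from a second pair $(X',Y')$ on the same spaces. Put $J=\KL(\pi\|\pi')+\KL(\pi'\|\pi)$. The two couplings have equal marginals, so the potentials cancel and
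\begin{equation}\label{eq:J}
\eps J=\int\big(X(\omega)\cdot Y(\omega')-X'(\omega)\cdot Y'(\omega')\big)\,d(\pi-\pi').
\end{equation}
For a vector function $F$ on $\Omega\times\Omega'$ with $|F|\le r$, Pinsker's inequality and the chain rule give
\begin{equation}\label{eq:pinsker}
\Big\|\int F\,d(\pi_\omega-\pi'_\omega)\Big\|\le r\sqrt J .
\end{equation}

(i) Take $Y'=Y$, and put $H=X-X'$ and $\Delta=A_p(X)-A_p(X')$. Then \eqref{eq:J} reads $\eps J=\langle\Delta,H\rangle$. Split $Y$ according to whether $|Y|\le r$. By \eqref{eq:pinsker} and Young's inequality,
\[
\|\Delta\|\le r\sqrt J+2\tau_p(r)\le\tfrac12\|\Delta\|+\tfrac{r^2}{2\eps}\|H\|+2\tau_p(r).
\]

(ii) Take $X'=X$ and couple $Y\sim p$ and $Y'\sim p'$ optimally. The difference to be bounded is $\int(Y-Y')\,d\pi'_\omega+\int Y\,d(\pi_\omega-\pi'_\omega)$. Its norm is at most $W+r\sqrt J+2\tau_p(r)$, and \eqref{eq:J} gives $\eps J\le2\|X\|W$. If $|X|\le R'$, condition on $\omega'$ in \eqref{eq:J} and apply \eqref{eq:pinsker} with the two spaces exchanged. This gives $\eps J\le R'W\sqrt J$ and hence the second bound, which is essentially that of \cite{divol}.

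(iii) From here through (v), take $\Omega'=\Omega$, $Y=X$ and $Y'=X'$. Put $D=X(\omega)-X(\omega')$. The density of $\pi$ has the form $a(\omega)a(\omega')e^{-|D|^2/2\eps}$ with $a>0$. Moreover,
\begin{equation}\label{eq:conv}
e^{-|x-x'|^2/2\eps}=\int\mathsf k(z-x)\mathsf k(z-x')\,dz,\qquad \mathsf k(z)=\Big(\frac2{\pi\eps}\Big)^{d/4}e^{-|z|^2/\eps}.
\end{equation}
Thus $F(z)=\E[a\,\mathsf k(z-X)]$ satisfies $\int F^2dz=1$. Completing the square and using Cauchy--Schwarz, we obtain for $\xi\in\R^d$
\[
\int e^{\xi\cdot D}\,d\pi=e^{\eps|\xi|^2/2}\int F(z+\eps\xi)F(z)\,dz\le e^{\eps|\xi|^2/2}.
\]
Averaging over $\xi\sim\mathcal N(0,I/2\eps)$ gives
\begin{equation}\label{eq:D}
\int e^{|D|^2/4\eps}\,d\pi\le2^{d/2}.
\end{equation}
Since $Z(X)=\int D\,d\pi_\omega$, Jensen's inequality proves (iii).

(iv) Define $G(X)=\int\varphi_q\,dq$, where $q$ is the law of $X$. Expand $\KL(\pi\|\pi')$ using \eqref{eq:gibbs} and the symmetry of $\pi$. With $H=X-X'$, the result is
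\[
G(X')-G(X)-\langle B(X),X'-X\rangle=\frac12\int H(\omega)\cdot H(\omega')\,d\pi+\frac\eps2\KL(\pi\|\pi').
\]
The integral converges absolutely. By \eqref{eq:conv}, it equals $\int|\E[aH\,\mathsf k(z-X)]|^2dz\ge0$. This proves (iv). Adding the same identity with $X$ and $X'$ exchanged gives
\begin{equation}\label{eq:mono}
\langle B(X)-B(X'),H\rangle\ge\eps J/2 .
\end{equation}

(v) Let $\Delta=B(X)-B(X')$, and let $[\,\cdot\,]_r$ be the projection onto the ball of radius $r=4\sqrt{\eps s}$. By \eqref{eq:D} and \eqref{eq:tail} with $\sigma^2=4\eps$, replacing $D$ by $[D]_r$ changes $Z(X)$ by at most $Ce^{-s}$ in norm. The same holds for $D'=X'(\omega)-X'(\omega')$ and $Z(X')$. Also $\|[D]_r-[D']_r\|_{L^2(\pi)}\le2\|H\|$. Since $\Delta=H-Z(X)+Z(X')$, inequalities \eqref{eq:pinsker} and \eqref{eq:mono} give
\[
\|\Delta\|\le3\|H\|+r\sqrt J+Ce^{-s}\le(3+16s)\|H\|+\tfrac12\|\Delta\|+Ce^{-s}.
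\]
Take $s=\max\{1,\log(1/\|H\|)\}$.

(vi) Write $\wh p=\wh p^M$ and $K_j=\int e^{2jR|x|/\eps}dq$, and assume $K_2<\infty$. Extend the potentials to all $x\in\R^d$ and $|y|\le R$ by requiring $\int\rho\,dp=1$ and $\int\rho\,dq=1$. Then $\varphi$ is $R$-Lipschitz. Normalizing $\varphi(0)=0$ gives $K_1^{-1}\le e^{\psi/\eps}\le K_1$. Hence both $\rho=\rho_{q,p}$ and $\wh\rho=\rho_{q,\wh p}$ lie between $1/\Lambda(x)$ and $\Lambda(x):=K_1e^{2R|x|/\eps}$. Note that $\int\Lambda^2dq\le K_2^2$.

Write $\log(\wh\rho/\rho)=u(x)+v(y)$ with $\int v\,d\wh p=0$, and set
\[
s(x)=\int\rho\,d\wh p,\qquad j(x)=\int(\wh\rho-\rho)(u+v)\,d\wh p .
\]
The lower bound on the densities gives $j\ge u^2/\Lambda$. Both densities have $q$-integral one for each $y$, so $\int j\,dq=\int u(1-s)\,dq$. By Cauchy--Schwarz,
\[
\int j\,dq\le\int\Lambda(1-s)^2\,dq .
\]
Let $I(x)=\int|\wh\rho-\rho|\,d\wh p$. The inequality $(a-b)^2\le\frac{a+b}2(a-b)\log\frac ab$ gives $I^2\le\frac{1+s}2j$. Use this when $s\le3$, and use $I\le1+s\le2(s-1)$ otherwise. In either case $I^2\le2j+4(1-s)^2$. Since $\E(1-s(x))^2\le\Lambda(x)/M$, we obtain $\E\int I^2dq\le6K_2^2/M$. Finally,
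\[
|T_{q,\wh p}(x)-T_{q,p}(x)|\le R\,I(x)+\Big|\int y\rho(x,y)\,d(\wh p-p)(y)\Big| .
\]
The last term has second moment at most $R^2\Lambda(x)/M$. The claim follows from $\sqrt6+1\le4$.
\end{proof}

\subsection{Sharpness for bounded targets}

\begin{Proposition}\label{prop:sharp}
Fix $R,\eps>0$ and let $\lambda=R^2/\eps$.
\begin{enumerate}
\item[(a)] In Theorem~\ref{thm:main}(b), the coefficient $e^{\lambda T}$ of the initial error cannot be reduced for any $T$. The orders $M^{-1/2}$ and $\eta$ cannot be improved.
\item[(b)] For every $\vartheta>0$ there are $c>0$ and finitely supported laws $q_0,p$ on $\{y\in\R^2:|y|\le R\}$ such that, as $M\to\infty$ with $N\ge M$ and $\eta\to0$,
\[
\liminf\ \mathbb P\Big(\sup_{t\le(1+\vartheta)(\log M)/2\lambda}\W(\wh q_t^{N,M,\eta},q_t)\ge c\Big)\ge\frac12 .
\]
\end{enumerate}
\end{Proposition}

By Theorem~\ref{thm:main}(b), the error in (b) tends to zero in mean if $1+\vartheta$ is replaced by $1-\vartheta$ and $N$ and $1/\eta$ grow fast enough.

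\begin{proof}
Suppose $p$ is symmetric about the origin and $q=\frac12(\delta_z+\delta_{-z})$. Then $\varphi(z)=\varphi(-z)$ in \eqref{eq:gibbs}, which gives
\begin{equation}\label{eq:two}
V_{q,p}(z)=\int y\tanh(z\cdot y/\eps)\,dp(y)-z\tanh(|z|^2/\eps).
\end{equation}

(a) On the line, take $p=\wh p^2=\frac12(\delta_R+\delta_{-R})$ and the stationary solution $q_t=\delta_0$. Two particles at $\pm z$ have velocity $\pm(\lambda z+O(z^3))$. As $\eta\to0$ and then $z_0\to0$, we get $z_T/z_0\to e^{\lambda T}$. Next, if $q_0=\delta_x$, all particles coincide and $x^{(k)}=\bar y_M+(1-\eta)^k(x-\bar y_M)$, where $\bar y_M$ is the sample mean. For the same $p$, the population flow is $\delta_{e^{-t}x}$. Taking $x=0$ gives an error of order $M^{-1/2}$. Taking $x\neq0$ and $M\to\infty$ gives an error of order $\eta$.

(b) Let $p$ be uniform on the four points $(\pm a,\pm b)$, where $a^2+b^2=R^2$. Let $q_0$ be uniform on $\pm z_*$, where $z_*=(a,0)$. By \eqref{eq:two}, $q_t=q_0$. The particles form two clusters. Let $z$ be half the difference of their positions, and let $\zeta=O_{\mathbb P}(M^{-1/2})$ collect the errors in the six empirical weights. Translating $q$ changes all velocities by the same vector, so the scheme reduces to $z\mapsto z+\eta F(z,\zeta)$. By the implicit function theorem for the finite dual problem, $F$ is smooth near $(z_*,0)$. Also $F(\cdot,0)$ is given by \eqref{eq:two}. With $s=a^2/\eps$,
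\[
D_zF(z_*,0)=\operatorname{diag}(-\lambda_1,\lambda_2),\qquad
\lambda_1=s\sech^2s+\tanh s,\qquad
\lambda_2=\frac{b^2}\eps\sech^2s-\tanh s .
\]
Choose $a,\iota>0$ so small that $2\iota\le\lambda_2$ and $(1+\vartheta)(\lambda_2-\iota)>\lambda$.

Let $z(\zeta)=z_*+O(|\zeta|)$ be the nearby zero of $F(\cdot,\zeta)$. Changing only the source weights leaves $F_2(z_*,\zeta)=0$. The target weights $\frac14(1+h\sgn(y_1y_2))$ give $F_2(z_*,\zeta)=hb\tanh s$. By the delta method, $\sqrt M z_2(\zeta)$ therefore has a nondegenerate normal limit. Put $u=z-z(\zeta)$. For a large fixed $K\ge1$, with limiting probability at least $\frac12$, the initial value satisfies $|u_1|\le K|u_2|$ and $|u_2|\ge1/(K\sqrt M)$.

Choose $c'<a/4$ so that $|F(z,\zeta)-\operatorname{diag}(-\lambda_1,\lambda_2)u|\le\iota|u|/2K$ for $|z-z_*|\le c'$ and small $\zeta$. In this ball, if $|u_1|\le K|u_2|$, the next iterate $u'$ satisfies
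\[
|u_2'|\ge(1+\eta(\lambda_2-\iota))|u_2|,\qquad |u_1'|\le|u_1|+\eta\iota|u_2|\le K|u_2'| .
\]
So $z$ leaves the ball before the stated time. At the first step outside it, $z$ is at distance at least $c'$ from $\{0,\pm z_*\}$. One cluster is then at distance at least $c'$ from the support of $q_0$. Its mass is at least $\frac14$, so the claim holds with $c=c'/2$.
\end{proof}

\subsection{Complete statement and the proof of Theorem~\ref{thm:informal2}}

\begin{Theorem}\label{thm:counter}
For every $d\ge2$ and $\eps>0$ there are $q_0,p\in\Ptwo$, with $\int e^{|x|^\alpha}d(q_0+p)<\infty$ for all $0<\alpha<2$, that have the following properties.
\begin{enumerate}
\item[(a)] Equation \eqref{eq:pde} has two weak solutions from $q_0$ that differ at every $t\in(0,1]$.
\item[(b)] There are $M_n\to\infty$ and $\eta_n\to0$ such that, for each $t\in(0,1]$, the measures $\wh q_t^{M_n,M_n,\eta_n}$ do not converge in probability in $\W$ to any deterministic measure.
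\end{enumerate}
\end{Theorem}

\begin{proof}
By dilation and by embedding the plane in $\R^d$, we may take $\eps=1$ and $d=2$. Set
\[
b_k=2^{k^2}\ \ (k\ge0),\qquad \mu_0=0,\qquad\mu_k=c_0\exp(-b_{k-1}^2/k^3)\ \ (k\ge1),
\]
where $c_0$ is chosen so that $2\sum_k\mu_k=1$. For a constant $L$ fixed in Step~2, define
\[
p=\sum_{j\ge1}\mu_j\big(\delta_{(b_j,b_j)}+\delta_{(b_j,-b_j)}\big),\qquad
q_0=\sum_{i\ge0}(\mu_i+\mu_{i+1})\,\delta_{(Lb_i,0)} .
\]
Since $b_k^\alpha=o(b_{k-1}^2/k^3)$ for $\alpha<2$, these laws and all their dilates satisfy the moment condition. We will repeatedly use the relations
\begin{equation}\label{eq:scales}
\log b_{k+2}\ll\log\frac1{\mu_{k+1}}\ll\frac{b_k^2}{k^2}\ll kb_k^2\ll b_kb_{k+1}\ll\log\frac1{\mu_{k+2}},
\end{equation}
where $\ll$ means that the ratio tends to zero.

\textbf{Step 1: the samples.}
Take $N=M=M_n=\lceil e^{b_{n-1}b_n}\rceil$. Let $w_i$ be the empirical weight of $(Lb_i,0)$, and let $m_j^\pm$ be that of $(b_j,\pm b_j)$. Put $m_j=m_j^++m_j^-$ and $\xi_j=(m_j^+-m_j^-)/m_j$. Let $\mathcal G_n$ be the event that no sample has index above $n$, that all weights of index at most $n$ are within $M^{-1/3}$ of their means, and that
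\begin{equation}\label{eq:xi}
M^{-1}\le|\xi_n|\le M^{-1/4},\qquad|\xi_j|\le|\xi_n|/b_n\quad(j<n).
\end{equation}
We claim that $\mathbb P(\mathcal G_n)\to1$. The first condition follows from $M\mu_{n+1}\to0$, and the second from Chebyshev's inequality. The second also implies $|\xi_n|\le M^{-1/4}$. Next, $m_j\xi_j$ is an average of $M$ independent symmetric $\{0,\pm1\}$-valued variables of variance $2\mu_j$. By Chebyshev's inequality, $|m_j\xi_j|\le n\sqrt{\mu_j/M}$ for all $j<n$ with probability at least $1-2/n$. Since $M\mu_n\to\infty$, the central limit theorem gives $|m_n\xi_n|\ge n^{-1}\sqrt{\mu_n/M}$ with probability tending to one. These bounds imply \eqref{eq:xi}, because $n^2b_n\sqrt{\mu_n/\mu_{n-1}}\to0$.

Fix a large $n$ and a sample in $\mathcal G_n$. The continuous-time flow from $\wh q_0^N$ with target $\wh p^M$ has the form $q_t^n=\sum_{i\le n}w_i\delta_{x_i(t)}$. Let $h_i$ be the second coordinate of $x_i$, and define
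\[
g_k=h_k-h_{k-1},\qquad s_k=(-1)^{n-k}\sgn(\xi_n)\,g_k .
\]
We will find $k_0$, independent of $n$ and the sample, such that for $k_0\le k\le n$,
\begin{equation}\label{eq:claim}
s_k\ge-e^{-b_k^2}\ \text{ on }[0,1],\qquad s_k\ge1/b_k\ \text{ on }[1/k,1].
\end{equation}
All constants below are uniform in $n$, the sample and $t\in[0,1]$. The notation $o(1)$ refers to $k\to\infty$, uniformly in $n\ge k$.

\textbf{Step 2: the coupling is nearly bidiagonal.}
The marginal constraints give
\[
|T_{q_t^n,\wh p^M}(x_i)|\le\sqrt2\,b_i+\frac{\sqrt2}{w_i}\sum_{j>i}m_jb_j\le Cb_i .
\]
Let $Z_i=x_i-T_{q_t^n,q_t^n}(x_i)$. Proposition~\ref{prop:est}(iii) gives $w_ie^{|Z_i|^2/4}\le2$, so $|Z_i|\le Cb_i$. By \eqref{eq:duhamel}, with $C$ independent of $L$,
\begin{equation}\label{eq:apriori}
|x_i(t)-e^{-t}(Lb_i,0)|\le Cb_i,\qquad|h_i|+|\dot h_i|\le Cb_i .
\end{equation}
Since $b_{k+1}\ge2b_k$, we can fix $L$ so large that the following hold whenever $i<i'$. The first coordinate of $x_{i'}-x_i$ is at least $b_{i'}$. Also $(x_{i'}-x_i)\cdot(y'-y)\ge b_{i'}b_{j'}$ for all target atoms $y,y'$ with indices $j<j'$.

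Let $\pi=\pi_{q_t^n,\wh p^M}$, and let $\pi_{ij}$ be the mass it sends from $x_i$ to the two target atoms of index $j$. We call $i$ the row and $j$ the column. By \eqref{eq:gibbs},
\[
\pi(x_{i'},y)\,\pi(x_i,y')=e^{-(x_{i'}-x_i)\cdot(y'-y)}\,\pi(x_i,y)\,\pi(x_{i'},y').
\]
Summing over $i<I\le i'$ and $j<J\le j'$ gives
\[
\pi(i\ge I,\,j<J)\;\pi(i<I,\,j\ge J)\le e^{-b_Ib_J}.
\]
The first factor minus the second equals $\sum_{i\ge I}w_i-\sum_{j\ge J}m_j$. This is $-(1+o(1))\mu_k$ for $(I,J)=(k,k)$, and $(1+o(1))\mu_k$ for $(I,J)=(k,k+1)$. In each case the smaller factor is at most $e^{-b_Ib_J/2}$. Thus, for large $k$,
\begin{equation}\label{eq:off}
\pi(i\ge k,\,j<k)\le e^{-b_k^2/2},\qquad\pi(i<k,\,j>k)\le e^{-b_kb_{k+1}/2},
\end{equation}
and $\pi(i\ge k,\,j\le k)=(1+o(1))\mu_k$. The bounds \eqref{eq:off} are trivial for $k>n$. Using them at $k-1$, $k$ and $k+1$, together with $m_k=(2+o(1))\mu_k$, we find
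\begin{equation}\label{eq:stair}
\pi_{kk}=(1+o(1))\mu_k,\qquad\pi_{k-1,k}=(1+o(1))\mu_k,\qquad\sum_{i\ne k-1,k}\pi_{ik}\le2e^{-b_{k-1}b_k/2}.
\end{equation}
The self-coupling $(\varsigma_{il})$ of $q_t^n$ satisfies $\varsigma_{il}^2=\varsigma_{ii}\varsigma_{ll}e^{-|x_i-x_l|^2}$. Hence $\varsigma_{il}\le e^{-b_l^2/2}$ for $i<l$.

\textbf{Step 3: the equations for the heights.}
By \eqref{eq:gibbs}, the conditional mean of $\sgn(y_2)$ given row $i$ and column $j$ is $v_{ij}=\tanh(b_jh_i-\theta_j)$, for some $\theta_j$ that does not depend on $i$. We therefore have the exact equations
\begin{equation}\label{eq:exact}
w_i\dot h_i=\sum_jb_j\pi_{ij}v_{ij}-\sum_l\varsigma_{il}h_l,\qquad\sum_i\pi_{ij}v_{ij}=m_j\xi_j .
\end{equation}
Consider column $k$, and set
\[
r_k:=\pi_{kk}v_{kk}+\pi_{k-1,k}v_{k-1,k}=m_k\xi_k-\sum_{i\ne k-1,k}\pi_{ik}v_{ik}=o(\mu_k).
\]
By \eqref{eq:stair}, $v_{kk}+v_{k-1,k}=o(1)$, and so $-1\le v_{kk}v_{k-1,k}\le o(1)$. The subtraction formula for $\tanh$ gives $v_{kk}-v_{k-1,k}=(1-v_{kk}v_{k-1,k})\tanh(b_kg_k)$. Solving for the two summands of $r_k$ yields
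\begin{equation}\label{eq:column}
\begin{aligned}
b_k\pi_{kk}v_{kk}&=\mu_k\phi_k+(\tfrac12+o(1))b_kr_k,\\
b_k\pi_{k-1,k}v_{k-1,k}&=-\mu_k\phi_k+(\tfrac12+o(1))b_kr_k,
\end{aligned}
\end{equation}
where, for large $k$,
\[
\phi_k=\gamma_kb_k\tanh(b_kg_k),\qquad
\gamma_k=\frac{\pi_{kk}\,\pi_{k-1,k}\,(1-v_{kk}v_{k-1,k})}{\mu_k(\pi_{kk}+\pi_{k-1,k})}\in\big[\tfrac13,2\big].
\]

Fix a large $k\le n$. Put $S=\max_{i<k}|h_i|$ and $u=|g_k|+S$, so that $|h_i|\le u$ for $i\le k$. Put $\nu_k=e^{-kb_k^2}$ if $k<n$, and $\nu_n=|\xi_n|$. We claim that
\begin{equation}\label{eq:reduced}
\dot h_i=O(b_{k-1}^2u+\nu_k)\quad(i<k),\qquad
\dot h_k=\frac{\mu_k}{w_k}\phi_k+f_k+O(b_{k-1}^2u+\nu_k),
\end{equation}
where $f_k=-(\mu_{k+1}/w_k)\phi_{k+1}$ for $k<n$, and $f_n=(1+o(1))b_n\xi_n$.

Call a term \emph{negligible} if it is $O(e^{-cb_kb_{k+1}})$ for a fixed $c>0$ when $k<n$, and is zero when $k=n$. By \eqref{eq:scales}, such a term is $O(\nu_k)$, and it stays negligible when multiplied by fixed powers of $b_{k+1}$ and $1/\mu_{k+1}$. By Step~2 and \eqref{eq:xi}, the following are negligible:
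\[
\sum_{j\ge k+2}m_jb_j,\qquad\pi(i>k,\,j\le k),\qquad\sum_{i\ne k,k+1}\pi_{i,k+1},\qquad r_{k+1},\qquad\max_{i\le k}\sum_{l>k}\varsigma_{il}|h_l| .
\]
If $k<n$, all $\xi_j$ are negligible too. The second equation in \eqref{eq:exact} gives $v_{ij}=\xi_j+\sum_l(\pi_{lj}/m_j)(v_{ij}-v_{lj})$. So, up to a negligible term,
\[
|v_{ij}|\le2b_ju+|\xi_j|\qquad(i,j\le k).
\]
We now list all contributions to $\dot h_i$ for $i\le k$, omitting negligible terms.
\begin{itemize}
\item Self-transport contributes at most $u$.
\item The columns $j<k$ contribute at most $2b_{k-1}^2u+b_{k-1}\max_{j<k}|\xi_j|$. By \eqref{eq:xi}, this is $O(b_{k-1}^2u+\nu_k)$.
\item For $i<k$, column $k$ contributes at most $(m_k/w_i)b_k(2b_ku+|\xi_k|)\le u+|\xi_k|$. The later columns are negligible.
\item For $i=k$, column $k$ contributes $(\mu_k/w_k)\phi_k+(1+o(1))b_k\xi_k+O(u+|\xi_k|)$. This follows from \eqref{eq:column}, \eqref{eq:stair} and $b_k^2e^{-b_{k-1}b_k/2}\le w_k$.
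\item For $i=k<n$, column $k+1$ contributes $f_k$, by \eqref{eq:column}. The later columns are negligible.
\end{itemize}
This proves \eqref{eq:reduced}.

\textbf{Step 4: once $s_k$ reaches $1/b_k$, it does not fall below it.}
Suppose $s_k=1/b_k$ at some time. By \eqref{eq:apriori}, $u\le Cb_{k-1}$ and $|\dot h_{k-1}|\le Cb_{k-1}$. Use the bound $|v_{kj}|\le1$ in \eqref{eq:exact}. The columns $j<k$ contribute at most $b_{k-1}$ to $\dot h_k$, the columns $j>k$ contribute $o(1)$, and self-transport contributes $O(b_{k-1})$. By \eqref{eq:column}, column $k$ contributes $(\mu_k/w_k)\phi_k+o(b_k)$. Hence
\[
\dot s_k\ge\big(\tfrac13\tanh1-o(1)\big)b_k>0 ,
\]
which proves the assertion.

\textbf{Step 5: the cascade.}
We prove \eqref{eq:claim} by downward induction on $k$, starting from $k=n$. Let $t_*$ be the first time at which $|s_k|=1/b_k$, or $t_*=1$ if there is none. Put $z=s_k-S$. Then $z(0)=0$ and $u\le|z|+2S$. On $[0,t_*]$, the term $(\mu_k/w_k)\phi_k$ contributes $\beta_0b_k^2(z+S)$ to $\dot s_k$, with $\beta_0(t)\in[\frac15,\frac52]$. Since $b_{k-1}=o(b_k)$, equation \eqref{eq:reduced} gives, almost everywhere on $[0,t_*]$,
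\[
\dot z\ge\beta(t)\,b_k^2\,z+\wt f_k-C\nu_k,\qquad\wt f_k=(-1)^{n-k}\sgn(\xi_n)f_k ,
\]
with a measurable $\beta(t)\in[\frac16,3]$.

If $k=n$, then $\wt f_n-C\nu_n\ge|\xi_n|\ge1/M$. If $k<n$, then
\[
\wt f_k=\frac{\mu_{k+1}}{w_k}\,\gamma_{k+1}b_{k+1}\tanh(b_{k+1}s_{k+1}).
\]
By the induction hypothesis, this is at least $-\nu_k$ at all times, and at least $\mu_{k+1}$ for $t\ge1/(k+1)$. Set $a_n=1/M$, and $a_k=\mu_{k+1}$ for $k<n$. In both cases $\log(1/a_k)=o(b_k^2/k^2)$, and variation of constants gives, for $t\le t_*$,
\[
s_k(t)\ge z(t)\ge-Ce^{(3-k)b_k^2}+a_k\int_0^t\mathbf 1_{\{t'\ge1/(k+1)\}}\,e^{b_k^2(t-t')/6}\,dt' .
\]
In particular, $s_k\ge-e^{-b_k^2}>-1/b_k$ on $[0,t_*]$. At $t=1/k$, the last term equals
\[
6a_kb_k^{-2}\big(e^{b_k^2/(6k(k+1))}-1\big),
\]
which exceeds $2$ for large $k$. Hence $t_*<1/k$ and $s_k(t_*)=+1/b_k$. Step~4 now gives \eqref{eq:claim}.

\textbf{Step 6: symmetry breaking.}
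Let $\mathsf R$ denote reflection of measures in the horizontal axis. Fix $t\in(0,1]$ and $k\ge\max\{k_0,1/t\}$. By \eqref{eq:claim}, for all large $n$, one of $|h_k(t)|$ and $|h_{k-1}(t)|$ is at least $1/(2b_k)$. Distinct atoms have first coordinates at least $1$ apart. So the corresponding atom, whose mass is at least $\mu_k/2$, is at distance at least $1/b_k$ from the support of $\mathsf Rq_t^n$. Thus
\begin{equation}\label{eq:break}
\W(q_t^n,\mathsf Rq_t^n)\ge c_t:=b_k^{-1}\sqrt{\mu_k/2}\qquad\text{on }\mathcal G_n .
\end{equation}

For (a), choose one sample in $\mathcal G_n$ for each large $n$. The empirical weights converge to the true weights and are at most twice as large. Hence the empirical measures converge to $q_0$ and $p$ in $\W$. By Theorem~\ref{thm:main}(c), a subsequence of $q^n$ converges to a weak solution $q$. Since $\mathsf R$ fixes $q_0$ and $p$, the curve $\mathsf Rq$ is also a weak solution. By \eqref{eq:break}, the two differ at every $t\in(0,1]$.

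For (b), apply Theorem~\ref{thm:main}(b) with the empirical measures as initial and target laws. Only finitely many samples lie in $\mathcal G_n$. We may therefore choose $\eta_n\le1/n$ so that the scheme stays within distance $1/n$ of $q^n$ on $[0,1]$ for all of them. Write $Q_n=\wh q_t^{M_n,M_n,\eta_n}$. By \eqref{eq:break}, $\W(Q_n,\mathsf RQ_n)\ge c_t/2$ with probability tending to one. On the other hand, reflecting the samples shows that $Q_n$ and $\mathsf RQ_n$ have the same law. If $Q_n$ converged in probability to a deterministic measure, then $\mathsf RQ_n$ would converge to the same measure, which is a contradiction.
\end{proof}

\section{Limitations}

We analyze the scheme \eqref{eq:scheme}, which uses exact entropic couplings and a fixed set of samples, as in the convergence theorem of \cite{han}. Neural network training, the two-batch estimator and truncated Sinkhorn iterations are not covered. Our arguments are specific to the Sinkhorn velocity, whereas \cite[Theorem~B.4]{han} also applies to other Lipschitz fields. The rates $\kappa$ and $\lambda$ do not involve the dimension, but the constants $C$ do, and the constant in front of $M^{-1/2}$ can be exponential in $d$ and $R^2/\eps$. We do not settle uniqueness for heavy tails in dimension one, and we make no claim that $q_t$ converges to $p$ as $t\to\infty$.

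\end{document}
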